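\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{note}[theorem]{Note}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fE}{\mathfrak E}
\newcommand{\AB}{\mathscr A_{\mathrm B}}
\newcommand{\AEve}{\mathscr A_{\mathrm E}}
\newcommand{\Hr}{\bar H}
\newcommand{\RB}{R_{\mathrm B}}
\newcommand{\Ccut}{C_{\mathrm{cut}}}
\newcommand{\CQ}{C_{\mathrm Q}}

\begin{document}

\title{Guessing Attacks and Secret Sharing\\ for Arbitrary Access Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice stores a password in several hints. Bob receives a set of hints from one family and should need few guesses to find the password. Eve receives a set from another family and should need many. An adversarial genie, who sees the password and the hints, picks both sets. This problem was previously solved for two hints and for threshold families. We show that for arbitrary families it is equivalent to statistical secret sharing. Fix the families and positive hint rates, and suppose that the total rate of each of Bob's sets exceeds the R\'enyi entropy-rate of the password. The best exponent for the $\rho$-th moment of Eve's number of guesses is then $\rho$ times the smaller of that entropy-rate and the almost-entropic secret-sharing capacity. It is undecidable whether a given system can reach the full exponent, the one Eve would face without hints. If the genie cannot see the hints, a cut-set bound replaces the capacity. If the hints are quantum and the genie knows their state but not future measurement outcomes, the full exponent is achievable in two cases: when no set of Eve's has a larger rate than a set of Bob's, and when each hint's rate is at least the entropy-rate.
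\end{abstract}

\section{Introduction}

Let a password $X$ be drawn from a finite set. Alice encodes it, possibly at random, into hints $M_1,\dots,M_d$ and places them on $d$ disks. Some disks may fail, so the legitimate user, Bob, can only count on seeing some set of hints from a family $\fB$. Some may be stolen, so an eavesdropper, Eve, may see any set from a family $\fE$. Each of them tries candidate passwords one after another, and we measure their ambiguity by the $\rho$-th moment of the number of trials. A genie who sides with Eve selects both sets after the hints have been written.

Bracher, Hof, and Lapidoth introduced this model for two hints, with Bob seeing both and Eve seeing one \cite{bhl14}. They later treated hints of equal size, with Bob seeing any $\nu$ and Eve any $\eta<\nu$ of them \cite{bhl17}. Their converses rest on a cut-set argument: Eve can imitate Bob by running through all values of the hints that she lacks. In those two models no better attack exists.

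Disks need not be equally reliable or equally exposed, so it is natural to allow arbitrary families. If Eve must learn nothing, this is general secret sharing, where shares sometimes have to be much longer than the secret \cite{csirmaz97}. The guessing criterion asks for far less. It lets Eve learn a great deal, and a rare event can make her ambiguity large. One might thus expect it to be much cheaper. There is a precedent: if Eve need only be unable to rule out any value, then shares about as long as the secret suffice for every access structure and long secrets \cite{bf07}.

We show that the guessing criterion saves essentially nothing. Let $K$ be the number of secrets that the disks can hold with statistical secrecy. From any guessing functions for Bob we construct guessing functions for Eve that are slower by at most $K$ times a logarithmic factor. This holds for every password and every value of the hints, and the construction uses neither the law of $X$ nor Alice's encoder. A matching scheme determines the optimal trade-off between the two ambiguities. As in \cite{bhl14}, the asymptotic answer is unchanged if Bob must produce a list that is certain to contain $X$.

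The equivalence depends on the genie. If it sees the password but not the hints, then the cut-set bound is tight for all families. The two genies give the same exponent in the models of \cite{bhl14,bhl17}, but in general one leads to an undecidable problem and the other to a minimum cut. Quantum hints can beat even the cut-set bound.

Our tools have well-known origins. Lemma~\ref{le:main} combines reconciliation and privacy amplification \cite{rw05} with the device of fixing the public message \cite{yag14}. Covering statements like the one behind Theorem~\ref{th:attack} were linked to entropy inequalities in \cite{rsv02,anstv07}. The asymptotic equivalence of several Shannon-type relaxations of secret sharing is due to Kaced \cite{kaced11} and to Jafari and Khazaei \cite{jk20}, and Lemma~\ref{le:rate} is a variant of their results. The idea of protecting the secret from one randomly chosen set comes from Beimel and Franklin \cite{bf07}. The quantum scheme follows Krawczyk's short secret sharing \cite{krawczyk93}, with information locking \cite{dhlst04,fhs13} in place of computational encryption.

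\section{Problem Statement}

Fix $\rho>0$. The password $X$ and side-information $Y$, which everyone knows, are drawn from a finite set $\cX\times\cY$. Given $(X,Y)$, Alice draws $M=(M_1,\dots,M_d)$ from a finite set $\cM=\cM_1\times\dots\times\cM_d$ according to a conditional PMF of her choice. A subscript $A\subseteq\{1,\dots,d\}$ denotes restriction to the coordinates in $A$, or the corresponding marginal of a measure. We write $\wedge$ for the minimum and $\log$ for the base-2 logarithm.

An \emph{access structure} is a pair $(\fB,\fE)$ of nonempty families of subsets of $\{1,\dots,d\}$ such that no member of $\fB$ is contained in a member of $\fE$. Unless stated otherwise, $A$ ranges over $\fB$ and $T$ over $\fE$. We put $N=|\fB||\fE|$.

A \emph{guessing function} assigns to each value of an observation a bijection from $\cX$ to $\{1,\dots,|\cX|\}$. In the \emph{guessing version}, Bob's ambiguity is
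\begin{equation*}
\AB^{(\mathrm g)}=\min_{\{G_A\}}\E\Bigl[\max_A G_A(X|Y,M_A)^\rho\Bigr].
\end{equation*}
In the \emph{list version} it is
\begin{equation*}
\AB^{(\mathrm l)}=\E\Bigl[\max_A|\mathcal L_A(Y,M_A)|^\rho\Bigr],
\end{equation*}
where $\mathcal L_A(y,m_A)$ consists of the passwords of positive posterior probability. Thus $1\le\AB^{(\mathrm g)}\le\AB^{(\mathrm l)}$. We write $\AB$ in statements that apply to both versions. Eve's ambiguity is
\begin{equation}\label{eq:eve}
\AEve=\min_{\{G_T\}}\E\Bigl[\min_T G_T(X|Y,M_T)^\rho\Bigr].
\end{equation}
As in \cite{bhl14}, the minimum over $T$ is inside the expectation, so the genie's choice may depend on all of $(X,Y,M)$.

In the asymptotic setting the access structure is fixed, and $(X,Y)$ consists of the first $n$ terms of a finite-alphabet process. The hints satisfy $|\cM_i|=2^{\lfloor nR_i\rfloor}$ with all $R_i>0$. For a vector $r$ and a set $I$ we write $r(I)=\sum_{i\in I}r_i$, and we put
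\[
\RB=\min_A R(A).
\]
The \emph{privacy-exponent} is the supremum of $\liminf_n n^{-1}\log\AEve$ over the sequences of encoders with $\AB\to1$. It is $-\infty$ if there are none.

\section{Main Results}

We first recall some facts about guessing. Let $G^*(\cdot|Y)$ guess in order of decreasing posterior probability, and let
\[
\cG=\E[G^*(X|Y)^\rho]
\]
be the ambiguity of someone who has no hints. With $\tilde\rho=1/(1+\rho)$, Arimoto's conditional R\'enyi entropy is
\[
H_{\tilde\rho}(X|Y)=\frac1\rho\log\sum_y\Bigl(\sum_xP_{X,Y}(x,y)^{\tilde\rho}\Bigr)^{1+\rho}.
\]
Arikan \cite{arikan96} proved that
\[
(1+\ln|\cX|)^{-\rho}\,2^{\rho H_{\tilde\rho}(X|Y)}\le\cG\le2^{\rho H_{\tilde\rho}(X|Y)}.
\]
In all asymptotic statements we assume that $n^{-1}H_{\tilde\rho}(X|Y)$ converges to an entropy-rate $\Hr$. Then $n^{-1}\log\cG\to\rho\Hr$.

By \cite{bhl14}, any chance variable $Z$ with $k$ values satisfies
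\begin{equation}\label{eq:side}
\min_G\E[G(X|Y,Z)^\rho]\ge k^{-\rho}\min_G\E[G(X|Y)^\rho].
\end{equation}
Let $D(k)$ be the least ambiguity, in the version at hand, of an observer of $Y$ and of a $k$-valued description $Z=f(X,Y)$. It is also shown in \cite{bhl14} (cf.\ \cite{bl14}) that
\begin{equation}\label{eq:D}
D(k)\le1+(2/k')^{\rho}\,\cG.
\end{equation}
Here $k'=k$ in the guessing version, and $k'=k/(1+\log|\cX|)-1$ in the list version, provided that this number is positive.

\subsection{Finite Blocklength Results}

Let $\delta(\cdot,\cdot)$ denote total variation distance. An \emph{$\epsilon$-scheme for $k$ secrets} consists of PMFs $\mu_1,\dots,\mu_k$ on $\cM$ with two properties:
\begin{enumerate}
\item For every $A$, the marginals $\mu_{1,A},\dots,\mu_{k,A}$ have pairwise disjoint supports.
\item There are PMFs $Q_T$ on $\cM_T$ such that $\sum_T\delta(\mu_{s,T},Q_T)\le\epsilon$ for every $s$.
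\end{enumerate}
This is secret sharing with exact recovery and statistical secrecy. Let $K_\epsilon\ge1$ be the largest $k$ for which such a scheme exists, and define
\begin{align*}
K&=K_{1/4},\qquad K_0=\Bigl\lceil\min_A|\cM_A|/|\fB|\Bigr\rceil,\\
\kappa&=2^{25}N^4\bigl(1+\ln(|\cX||\cM|)\bigr).
\end{align*}
We use $K_\epsilon$ only for $\epsilon>0$. The number $K_0$ will count descriptions that are stored without secrecy.

\begin{theorem}[Universal Attack]\label{th:attack}
For every access structure and all guessing functions $G_A(\cdot|m_A)$, $A\in\fB$, there are guessing functions $G_T(\cdot|m_T)$, $T\in\fE$, such that
\[
\min_TG_T(x|m_T)\le\kappa K\,\max_AG_A(x|m_A)
\]
for all $x\in\cX$ and $m\in\cM$.
\end{theorem}

\begin{theorem}[Finite Blocklength Trade-Off]\label{th:finite}
If each hint is lengthened by one bit, then for every $\pi\in[0,1]$ some encoder satisfies
\begin{align}
\AB&\le(1-\pi)D(K_0)+\pi D(K),\label{eq:dirB}\\
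\AEve&\ge\tfrac\pi2\,(2|\fE|)^{-2\rho}\,\cG.\label{eq:dirE}
\end{align}
Conversely, every encoder with hints in $\cM$ satisfies
\begin{align}
\AB&\ge\bigl(\min_A|\cM_A|\bigr)^{-\rho}\,\cG,\label{eq:convB}\\
\AEve&\le\bigl((\kappa K)^\rho\AB\bigr)\wedge\cG.\label{eq:convE}
\end{align}
\end{theorem}

\begin{note}
In the guessing version, let $u\ge D(K_0)$ and choose $\pi=1\wedge u(K/2)^\rho/\cG$. Then \eqref{eq:D}--\eqref{eq:dirE} give $\AB\le3u$ and
\[
\AEve\ge\tfrac12(2|\fE|)^{-2\rho}\bigl((K/2)^\rho u\wedge\cG\bigr).
\]
Apart from the extra bit, this matches \eqref{eq:convE} up to a factor that is polynomial in $N$ and $\log(|\cX||\cM|)$. Since $N\le4^d$, the loss amounts to $O(d+\log\log(|\cX||\cM|))$ bits. The equivalence with secret sharing thus remains meaningful when $d$ grows.
\end{note}

\subsection{Asymptotic Results}

A function $h$ on the subsets of $\{0,1,\dots,d\}$ is \emph{almost entropic} if it is a limit of functions $I\mapsto\tau H(V_I)$, where $\tau>0$ and $V_0,\dots,V_d$ are finite-valued. These functions form a closed convex cone of polymatroids. Write $h(0|I)=h(\{0\}\cup I)-h(I)$. The \emph{secret-sharing capacity} $C$ is the maximum of $h(\{0\})$ over all almost entropic $h$ with
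\[
h(0|A)=0,\quad h(0|T)=h(\{0\}),\quad h(\{i\})\le R_i
\]
for all $A$, $T$, and $i\ge1$. It satisfies
\begin{equation}\label{eq:cut}
0<C\le\Ccut:=\min_{A,T}R(A\setminus T).
\end{equation}
For the first inequality, split a secret additively among the members of each $A$, independently for different $A$. For the second, note that $h(0|T)\le h(A\setminus T)+h(0|A)$.

\begin{theorem}\label{th:asymp}
For every access structure, all positive rates, and both versions, the privacy-exponent is
\[
\begin{cases}\rho\,(\Hr\wedge C)&\text{if }\Hr<\RB,\\-\infty&\text{if }\Hr>\RB.\end{cases}
\]
\end{theorem}

For two hints, the one-time pad gives $C=\Ccut=R_1\wedge R_2$, which recovers the exponent of \cite{bhl14}. In the threshold model of \cite{bhl17} with common rate $r$, ramp schemes give $C=\Ccut=(\nu-\eta)r$. General access structures behave very differently.

\begin{corollary}\label{co:hard}
Let the password consist of $n$ independent fair bits, let $Y$ be constant, and let all hints have rate $r$.
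\begin{enumerate}
\item There are access structures on $d$ hints for which the privacy-exponent equals $\rho$ only if $r=\Omega(d/\log d)$.
\item For $r=1$, no algorithm decides from $(\fB,\fE)$ whether the privacy-exponent equals $\rho$.
\end{enumerate}
\end{corollary}

\section{Lists and Secrets}

Suppose that under some distribution all of Bob's lists are short, while no set of Eve's can form a short list that has a fair chance of containing $X$. We show that this distribution can be turned into a secret-sharing scheme on the same disks. The statement is given in the contrapositive form in which we use it.

\begin{lemma}\label{le:main}
Let $(X,M)$ have a PMF $P$ on $\cX\times\cM$ such that, for every $A$ and $m_A$, at most $b$ values $x$ satisfy $P(x,m_A)>0$. For $\epsilon\in(0,1)$ put
\[
\eta=\epsilon/(8N),\qquad\ell=8bK_\epsilon/\eta^3.
\]
Then for some $T$ there are lists $\mathcal L(m_T)\subseteq\cX$ of size at most $\ell$ with $\Pr[X\in\mathcal L(M_T)]>\eta$.
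\end{lemma}

\begin{IEEEproof}
Call $(x,m_T)$ \emph{heavy} if $P(x,m_T)>P(m_T)/\ell$. For each $m_T$, at most $\ell$ pairs are heavy. If the conclusion fails, then for every $T$ the heavy pairs have total probability at most $\eta$. Under this assumption we construct an $\epsilon$-scheme for $k=K_\epsilon+1$ secrets, which is a contradiction.

Let $w=\lceil b/\eta\rceil$ and $L=2kw$. Then $L\le8bK_\epsilon/\eta=\eta^2\ell$. Give each $x$ an independent label $(v(x),s(x))$, uniform on $\{1,\dots,w\}\times\{1,\dots,2k\}$. Call $(x,m)$ \emph{clean} if there are no $A$ and $x'\ne x$ with $P(x',m_A)>0$ and $v(x')=v(x)$. By the union bound, the expected probability of the unclean pairs is at most $|\fB|b/w\le|\fB|\eta$.

Let $\nu_{v,s}(m)$ be the sum of $P(x,m)$ over all $x$ with label $(v,s)$ for which $(x,m)$ is clean. Let $Q_T$ be the law of $M_T$. We claim that for every $T$
\begin{equation}\label{eq:hash}
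\E\sum_{v,s}\bigl\|\nu_{v,s,T}-Q_T/L\bigr\|_1\le|\fB|\eta+2\eta+\sqrt{L/\ell}.
\end{equation}
Putting the unclean pairs back into $\nu_{v,s}$ costs the first term. Removing the heavy pairs from both measures costs the second. For fixed $(v,s,m_T)$, the remaining difference is
\[
\sum_{x}P(x,m_T)\bigl(\mathbf 1\{x\text{ has label }(v,s)\}-1/L\bigr),
\]
where the sum is over the pairs that are not heavy. It has mean zero and variance at most $Q_T(m_T)^2/(L\ell)$. Summing the standard deviations over $(v,s,m_T)$ gives the third term.

The right-hand side of \eqref{eq:hash} is at most $4|\fB|\eta$. Hence the numbers
\[
e_{v,s}=\sum_T\|L\nu_{v,s,T}-Q_T\|_1
\]
have expected average at most $4N\eta=\epsilon/2$. Fix labels and a value $v$ for which the average over $s$ is at most $\epsilon/2$. At least $k$ of the $2k$ values of $s$ then satisfy $e_{v,s}\le\epsilon<1$. For these $s$ the measure $\nu_{v,s}$ is nonzero, and we normalize it to a PMF $\mu_s$. Since
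\[
\|\mu_{s,T}-L\nu_{v,s,T}\|_1=|1-L\nu_{v,s}(\cM)|\le\|L\nu_{v,s,T}-Q_T\|_1,
\]
the triangle inequality gives $\sum_T\delta(\mu_{s,T},Q_T)\le e_{v,s}\le\epsilon$.

Finally, suppose that $m_A$ lies in the supports of $\mu_{s,A}$ and $\mu_{s',A}$ with $s\ne s'$. It then arises from clean pairs $(x,m)$ and $(x',m')$ of positive probability with $x\ne x'$ and $v(x)=v(x')$. This contradicts cleanness, so the $\mu_s$ form an $\epsilon$-scheme.
\end{IEEEproof}

The same lemma identifies the growth rate of $K$.

\begin{lemma}\label{le:rate}
If $n^{-1}\log|\cM_i|\to R_i>0$ for every $i$, then $n^{-1}\log K\to C$.
\end{lemma}

\begin{IEEEproof}
\emph{Lower bound.} Let $c<C$. Scale an optimal $h$ down slightly and approximate it. This gives $\tau>0$ and $V_0,\dots,V_d$ with $\tau H(V_i)<R_i$ for $i\ge1$ and $\tau(\beta-\alpha)>c$, where
\[
\alpha=\max_AH(V_0|V_A),\qquad\beta=\min_TH(V_0|V_T).
\]
Take $n'=\lfloor\tau n\rfloor$ independent copies and a small $\theta>0$. Condition on the event that every subcollection of the $d+1$ sequences is weakly $\theta$-typical. For large $n$ this event has probability at least $1/2$, and the typical $V_i$-sequences can be indexed by elements of $\cM_i$. Regard the $V_0$-sequence as $X$.

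The hypothesis of Lemma~\ref{le:main} holds with $b=2^{n'(\alpha+2\theta)}$. For any $T$, lists of size $\ell$ contain $X$ with probability at most $2\ell\,2^{-n'(\beta-2\theta)}$. The lemma with $\epsilon=1/4$ therefore gives
\[
K\ge(\eta^4/16)\,2^{n'(\beta-\alpha-4\theta)}.
\]
Letting $\theta\downarrow0$ and $c\uparrow C$ yields $\liminf n^{-1}\log K\ge C$.

\emph{Upper bound.} Take a $1/4$-scheme for $K$ secrets. Let $S$ be uniform and $M\sim\mu_S$. Under $\mu_s$, the event $\mu_{s,T}(M_T)>2Q_T(M_T)$ has probability at most $2\delta(\mu_{s,T},Q_T)$. Thus, with probability at least $1/2$, we have $\mu_{S,T}(M_T)\le2Q_T(M_T)$ for all $T$. Conditionally on this event, lists of size $\ell$ based on $M_T$ contain $S$ with probability at most $4\ell/K$. Lemma~\ref{le:main} with $b=1$ gives, for every $\epsilon\in(0,1)$,
\[
K\le32\,(8N/\epsilon)^4K_\epsilon.
\]
It therefore suffices to bound $K_{1/n}$.

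Take a $(1/n)$-scheme for $K_{1/n}$ secrets, again with $S$ uniform. Then $H(S|M_A)=0$. The law of $(S,M_T)$ is within $1/n$ of a product law on a set of size $2^{O(n)}$, so the continuity bound for entropy gives $I(S;M_T)=O(1)$. The entropy functions of $(S,M_1,\dots,M_d)$, divided by $n$, are bounded, and each of their limit points is feasible in the definition of $C$. Hence $\limsup n^{-1}\log K_{1/n}\le C$.
\end{IEEEproof}

\section{Proofs of the Main Results}

\begin{IEEEproof}[Proof of Theorem~\ref{th:attack}]
For $j=0,1,\dots$ let
\[
\Omega_j=\bigl\{(x,m):\max_AG_A(x|m_A)\le2^j\bigr\}.
\]
Every PMF on $\Omega_j$ satisfies the hypothesis of Lemma~\ref{le:main} with $b=2^j$. We use the lemma with $\epsilon=1/4$, so $\eta=1/(32N)$.

We build lists $\mathcal L_{j,T}(m_T)$, starting from empty ones. Say that $(x,m)$ is \emph{covered} if $x\in\mathcal L_{j,T}(m_T)$ for some $T$. While $\Omega_j$ has uncovered points, apply the lemma to the uniform PMF on them, and append the resulting lists to those of the set $T$ that it provides. Each round covers more than a fraction $\eta$ of the remaining points. The process thus stops after at most $(1+\ln(|\cX||\cM|))/\eta$ rounds. At that time
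\[
|\mathcal L_{j,T}(m_T)|\le8\cdot2^jK\eta^{-4}\bigl(1+\ln(|\cX||\cM|)\bigr)=2^j\kappa K/4.
\]

Let $G_T(\cdot|m_T)$ run through $\mathcal L_{0,T}(m_T)$, $\mathcal L_{1,T}(m_T)$, and so on up to $j=\lceil\log|\cX|\rceil$, skipping repetitions, and then through the rest of $\cX$. Given $(x,m)$, put $g=\max_AG_A(x|m_A)$ and $j=\lceil\log g\rceil$. The pair lies in $\Omega_j$, so for some $T$
\[
G_T(x|m_T)\le\sum_{i=0}^j2^i\kappa K/4\le2^j\kappa K/2\le\kappa Kg.
\]
This is the claimed bound.
\end{IEEEproof}

To store a description without secrecy, we use a greedy code.

\begin{fact}\label{fa:code}
Let $\mathfrak A$ be a nonempty family of at most $|\fB|$ nonempty sets of hints. Then $\cM$ contains $\lceil\min_{I\in\mathfrak A}|\cM_I|/|\fB|\rceil$ words no two of which agree on any $I\in\mathfrak A$.
\end{fact}

\begin{IEEEproof}
Choose the words one at a time. Each choice excludes at most a fraction $|\fB|/\min_I|\cM_I|$ of $\cM$.
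\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:finite}]
Independently of $(X,Y)$, Alice enters a \emph{secure mode} with probability $\pi$ and a \emph{plain mode} otherwise. She writes the mode in the extra bit of every hint. In the plain mode she stores an optimal $K_0$-valued description using Fact~\ref{fa:code} with $\mathfrak A=\fB$. In the secure mode she stores an optimal $K$-valued description using a $1/4$-scheme. Every $A$ recovers the mode and the description exactly, which proves \eqref{eq:dirB}.

Fix the guessing functions $G_T$ that Eve uses in the secure mode. Let $g_T(x,y)$ be the least integer $j$ with
\[
Q_T\{m_T:G_T(x|y,m_T)\le j\}>1/(4|\fE|).
\]
Under $Q_T$, the event $G_T<g_T$ has probability at most $1/(4|\fE|)$. Passing from $Q_T$ to the true law of $M_T$ adds at most $1/4$ in total over all $T$. Hence, given $(x,y)$ and the secure mode, we have $\min_TG_T\ge\min_Tg_T$ with probability at least $1/2$.

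For each $y$, $T$, and $j$, the probabilities $Q_T\{G_T(x|y,\cdot)\le j\}$ sum over $x$ to at most $j$. So at most $4|\fE|j$ passwords have $g_T\le j$, and at most $4|\fE|^2j$ have $\min_Tg_T\le j$. Sorting the passwords by $\min_Tg_T$ thus gives a guessing function with
\[
G(x|y)\le4|\fE|^2\min_Tg_T(x,y).
\]
Its $\rho$-th moment is at least $\cG$, and \eqref{eq:dirE} follows.

For the converse, \eqref{eq:convB} follows from \eqref{eq:side}. To obtain the first term in \eqref{eq:convE}, apply Theorem~\ref{th:attack} for each $y$ to Bob's optimal guessing functions and take $\rho$-th moments. The second term holds because Eve may ignore her hints.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:asymp}]
If $\Hr>\RB$, then \eqref{eq:convB} forces $\AB\to\infty$. Whenever $\AB\to1$, the bound \eqref{eq:convE}, Lemma~\ref{le:rate}, and $\kappa=O(n)$ limit Eve's exponent to $\rho(\Hr\wedge C)$.

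Now let $\Hr<\RB$. Apply the direct part of Theorem~\ref{th:finite} to hints that are one bit shorter than allowed, with $\pi=1/(nD(K))$. By \eqref{eq:D} we have $D(K_0)\to1$, so $\AB\to1$. Since $C>0$, Lemma~\ref{le:rate} and \eqref{eq:D} give, in both versions,
\[
\limsup n^{-1}\log D(K)\le\rho\max\{\Hr-C,0\}.
\]
By \eqref{eq:dirE}, Eve's exponent is at least $\rho(\Hr\wedge C)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{co:hard}]
Here $\Hr=1$, and by the converse just proved the exponent $\rho$ requires $C\ge1$. Csirmaz \cite{csirmaz97} constructed access structures on $d$ participants for which every polymatroid with $h(0|A)=0$ and $h(0|T)=h(\{0\})$ satisfies $\max_ih(\{i\})=\Omega(d/\log d)\,h(\{0\})$. This proves the first claim.

Yashfe \cite{yashfe25} proved that no algorithm decides whether the rank function of a finite matroid is almost entropic. This property is unaffected by deleting loops and parallel copies, and it holds if and only if it holds for each connected component. The problem thus remains undecidable for simple connected matroids on $\{0,\dots,d\}$ with $d\ge1$.

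Given such a matroid, let $\fB$ consist of the subsets of $\{1,\dots,d\}$ that span $0$, and let $\fE$ consist of the others. Simplicity gives $\RB\ge2>\Hr$. By Theorem~\ref{th:asymp}, the exponent equals $\rho$ if and only if $C\ge1$.

If the rank function is almost entropic, it witnesses $C\ge1$. Conversely, let $h$ witness $C\ge1$. By connectedness, each $i$ lies on a circuit through $0$, so $A\setminus T=\{i\}$ for some $A$ and $T$. The argument for \eqref{eq:cut} then gives $1\le h(\{0\})\le h(\{i\})\le1$. A theorem of Blakley and Kabatianski \cite[Theorem~18]{csirmaz20} states that an access structure in which every participant matters is realized by at most one polymatroid whose singletons all have rank one. Hence $h$ is the rank function of the matroid, which is therefore almost entropic.
\end{IEEEproof}

\section{Discussion}

In the proof of Theorem~\ref{th:attack}, the set $T$ that covers $(x,m)$ depends on $m$. To see how much this matters, consider a genie that sees only $(X,Y)$. Eve's ambiguity becomes
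\begin{equation}\label{eq:weak}
\min_{\{G_T\}}\E\Bigl[\min_T\E\bigl[G_T(X|Y,M_T)^\rho\bigm|X,Y\bigr]\Bigr].
\end{equation}

\begin{theorem}\label{th:weak}
Let the rates be positive and $\Hr<\RB$. With \eqref{eq:weak} in place of \eqref{eq:eve}, the privacy-exponent in both versions is $\rho(\Hr\wedge\Ccut)$.
\end{theorem}

\begin{IEEEproof}
For any $A$ and $T$, the quantity \eqref{eq:weak} is at most $\min_G\E[G(X|Y,M_T)^\rho]$. This is at most $\cG$ and, by \eqref{eq:side}, at most $|\cM_{A\setminus T}|^\rho\AB$. The converse follows.

For the direct part we change only the secure mode. Alice draws $J$ uniformly from $\fE$ and writes it in every hint. She leaves the hints in $J$ otherwise blank. On the remaining hints she stores an optimal $k$-valued description, using Fact~\ref{fa:code} for the sets $A\setminus J$. This allows $n^{-1}\log k\to\Ccut$. With $\pi=1/(nD(k))$ we again have $\AB\to1$.

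Whatever $(x,y)$ is, the set $T$ has one fixed blank view with probability at least $\pi/|\fE|$. On these views Eve uses $|\fE|$ guessing functions that depend only on $y$. Interleaving them gives one that is at most $|\fE|$ times their minimum. Hence \eqref{eq:weak} is at least $\pi|\fE|^{-1-\rho}\cG$, which has the required exponent.
\end{IEEEproof}

Against this genie, hints of any common rate $r>\Hr$ achieve the full exponent $\rho\Hr$ for every access structure. Corollary~\ref{co:hard} shows that the original genie can force an unbounded overhead.

The proofs also expose a limitation of the moment criterion. When $C<\Hr$, our optimal encoder is almost always in the plain mode. The encoder of Theorem~\ref{th:weak} protects against each set only part of the time. A large exponent should therefore not be read as secrecy with high probability. When $C>\Hr$, Alice may instead take $\pi=1$ in Theorem~\ref{th:finite}, and the password is then statistically hidden. For the converse, the weakness of the criterion only strengthens the conclusion.

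\section{Extension to Quantum Hints}

Let hint $i$ now consist of $\lfloor nR_i\rfloor$ qubits. Alice draws classical randomness $W$ and prepares a joint pure state that depends on $(X,Y,W)$. Whoever receives a set of hints measures them, in a way that may depend on $Y$, and then guesses or lists on the basis of $Y$ and the outcome.

We require that Bob's $\rho$-th moment tend to one for each $A$. For classical hints this is equivalent to $\AB\to1$, because $\max_Aa_A\le1+\sum_A(a_A-1)$ when all $a_A\ge1$. The genie knows $(X,Y,W)$, and hence the exact state. It does not act on the hints and cannot foresee measurement outcomes. Eve's ambiguity is the infimum, over her measurements and guessing functions, of
\[
\E\Bigl[\min_T\E\bigl[G_T^\rho\bigm|X,Y,W\bigr]\Bigr].
\]
If Alice uses only computational basis states, then the genie knows the hints and we recover \eqref{eq:eve}. Define
\[
\CQ=\min_T\;\max_{r}\;\min_Ar(A),
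\]
where the maximum is over all vectors $r$ with $0\le r_i\le R_i$ and $r(T)\le\min_Ar(A)$.

\begin{theorem}\label{th:quantum}
Consider quantum hints of positive rates, in either version. If $\Hr>\RB$, the privacy-exponent is $-\infty$. If $\Hr<\RB$, it lies between $\rho(\Hr\wedge\CQ)$ and $\rho\Hr$, and it equals $\rho\Hr$ in each of the following cases:
\begin{enumerate}
\item $R(T)\le R(A)$ for all $A$ and $T$;
\item $R_i\ge\Hr$ for all $i$.
\end{enumerate}
\end{theorem}

The first case includes the models of \cite{bhl14,bhl17}. For example, if Bob sees any $\nu$ hints and Eve any $\nu-1$, then the full exponent requires classical hints of rate $\Hr$, whereas quantum hints of any rate above $\Hr/\nu$ suffice. The second case applies to every access structure.

We use the uncertainty relation of Fawzi, Hayden, and Sen \cite{fhs13}. For every $\epsilon>0$ there is an $L$ such that, for all large $a$, there are $L$ orthonormal bases of $a$ qubits with this property: when any pure state is measured in each of them, the average entropy of the outcome is at least $(1-\epsilon)a$.

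To \emph{lock} an $a$-bit symbol, we write it in one of these bases, chosen by a uniform key. Suppose that the symbol is uniform. Given the outcome of a rank-one measurement, the key is still uniform, and the symbol has conditional entropy at least $(1-\epsilon)a$ given the key. Hence no measurement yields more than $\epsilon a$ bits of mutual information about the symbol and its key.

\begin{IEEEproof}[Proof of Theorem~\ref{th:quantum}]
Eve can ignore her hints, so her exponent is at most $\rho\Hr$. Next, let Bob's hints have total dimension $\Delta$. If $X$ is uniform on $t$ values, then he succeeds within $j$ guesses with probability at most $j\Delta/t$, because the traces of his measurement operators sum to $\Delta$. His moment is then at least $\frac12(t/(2\Delta))^\rho$. Every posterior $P_{X|Y=y}$ is a mixture of uniform laws on initial segments of the order $G^*(\cdot|y)$. His moment in general is therefore at least $\frac12(2\Delta)^{-\rho}\cG$, which settles the case $\Hr>\RB$.

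Let $\Hr<\RB$. In the first listed case, $r=R$ gives $\CQ=\RB$. In the second, taking $r_i=0$ on $T$ and $r_i=R_i$ elsewhere gives $\CQ\ge\Ccut\ge\Hr$. It remains to prove the lower bound. The plain mode alone achieves the exponent zero, so we may fix $0<e<\Hr\wedge\CQ$ and $\gamma>0$. We keep the plain mode and construct a new secure mode.

\textbf{Step 1: The description.} Let $k=2^{\lfloor en\rfloor}$. Following \cite{bhl14}, describe $X$ by
\[
Z=(G^*(X|Y)-1)\bmod k,\quad I=\bigl\lfloor\log\lceil G^*(X|Y)/k\rceil\bigr\rfloor.
\]
Given $(Y,Z,I)$, at most $2^I\le\lceil G^*/k\rceil$ passwords remain. The resulting moment is at most $D=1+(2/k)^\rho\cG$. We use the secure mode with probability $\pi=1/(nD)$.

Given $y$, the passwords with $I=j$ form a \emph{bucket}. Every bucket but possibly the last is full, meaning that it has $k2^j$ elements, and each value of $Z$ occurs equally often in a full bucket. Let $p_{j,y}$ be the least value of $P_{X,Y}(\cdot,y)$ on bucket $j$ if that bucket is full, and zero otherwise. Bucket $j+1$ has at most $2k2^j$ elements, each of probability at most $p_{j,y}$ and rank at most $4k2^j$. Hence
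\begin{equation}\label{eq:buckets}
\cG\le k^\rho+2^{1+2\rho}\sum_{y,j}p_{j,y}\,(k2^j)^{1+\rho}.
\end{equation}

\textbf{Step 2: An encoding against one set $T$.} Take an optimal $r$ for $T$. We may assume that $r_i=R_i$ outside $T$. Feasibility means $r(T\setminus A)\le r(A\setminus T)$ for all $A$, and the right-hand side is positive. Multiply $r$ by $(1-\theta)^2$ on $T$ and by $1-\theta$ elsewhere. For small $\theta>0$ this gives $r_i<R_i$ for all $i$ and $\min_Ar(A)>\max\{r(T),e\}$. For small $\beta>0$, the integers $t_i=\lfloor r_i/\beta\rfloor$ and $t^*=\min_At(A)$ then satisfy $t(T)\le t^*$ and $\beta t^*>e$.

Let $a=\lfloor\beta n\rfloor$. Alice pads $Z$ with fair bits to length $at^*$ and reads the result as a polynomial of degree less than $t^*$ over $\mathbb F_{2^a}$. She evaluates it at $\sum_it_i$ distinct points and assigns $t_i$ of the values to hint $i$. She locks each value with an independent key. The keys have constant total length, and she splits them additively among the members of each $A$, independently for different $A$. Every $A$ can thus unlock its symbols and interpolate $Z$. The key shares held by $T$ are independent of the keys, the symbols, and $(X,Y)$.

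\textbf{Step 3: The state.} Let $W$ comprise the mode and all the random choices of Step~2 for all $T$. Let $|\psi_T\rangle$ be the pure state produced by Step~2, with unused qubits set to zero. In the secure mode Alice prepares
\[
|\fE|^{-1/2}\sum_{J\in\fE}|J\rangle^{\otimes d}\otimes|\psi_J\rangle,
\]
where each hint receives one copy of $J$. She also writes the mode and $I$ in each hint. This overhead is $O(\log n)$ qubits, so it fits for large $n$. Bob measures $J$ and then recovers $Z$ exactly. The secure mode thus adds at most $\pi D=1/n$ to his moment.

Every $T$ misses at least one copy of $J$. Even given $(X,Y,W)$, its reduced state is therefore the uniform mixture over $J$, and the component $J=T$ has weight $1/|\fE|$.

\textbf{Step 4: Eve's ambiguity.} Fix Eve's strategies, a value $y$, and a full bucket $j$. Consider the experiment in which $X$ is uniform on this bucket, the mode is secure, and $J=T$. Then $Z$ is uniform. Since $t(T)\le t^*$, the symbols held by $T$ and their keys are independent and uniform.

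Let $O$ be Eve's measurement outcome. By independence and the chain rule, its mutual information with these symbol--key pairs is at most the sum of its mutual informations with each pair given all the others. Once the other pairs are fixed, $O$ is the outcome of a measurement on a single locked symbol. As $O$ depends on $X$ only through these pairs,
\[
I(X;O)\le\epsilon a\,t(T)\le\epsilon nR(T).
\]
The event $G_T\le k2^j2^{-\gamma n}$ would have probability at most $2^{-\gamma n}$ if $X$ and $O$ were independent. By data processing for relative entropy, its actual probability is at most $(I(X;O)+1)/(\gamma n)$. We choose $\epsilon$ so that this is at most $1/(4|\fE|)$ for all $T$ and all large $n$.

Let $q_T(x,w)$ be the probability of the same event given $X=x$ and $W=w$. The mean of $\sum_Tq_T$ is at most $1/4$. With probability at least $1/2$ over $(X,W)$, therefore, every $q_T$ is at most $1/2$. For such $(x,w)$, Step~3 gives
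\[
\min_T\E[G_T^\rho\mid x,y,w]\ge\frac{(k2^j2^{-\gamma n})^\rho}{2|\fE|}.
\]
Since $P_{X,Y}(x,y)\ge p_{j,y}$ on the bucket, Eve's ambiguity is at least
\[
\frac{\pi\,2^{-\rho\gamma n}}{4|\fE|}\sum_{y,j}p_{j,y}\,(k2^j)^{1+\rho}.
\]
By \eqref{eq:buckets} and $e<\Hr$, the sum has exponent at least $\rho\Hr$. The exponent of $\pi$ is $-\rho(\Hr-e)$. Eve's exponent is thus at least $\rho(e-\gamma)$. Letting $\gamma\downarrow0$ and $e\uparrow\Hr\wedge\CQ$ completes the proof.
\end{IEEEproof}

We have not determined the quantum exponent when $\CQ<\Hr<\RB$. A small open case has three hints, with $\fB=\{\{1,3\},\{2,3\}\}$, $\fE=\{\{1,2\}\}$, and $R_3$ small. It asks whether a password can stay locked against someone who holds two systems, each of which reveals it given a short key.

\begin{thebibliography}{99}

\bibitem{bhl14} A.~Bracher, E.~Hof, and A.~Lapidoth, ``Distributed storage for data security,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2014, arXiv:1405.4981.

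\bibitem{bhl17} A.~Bracher, E.~Hof, and A.~Lapidoth, ``Guessing attacks on distributed-storage systems,'' arXiv:1701.01981, 2017.

\bibitem{csirmaz97} L.~Csirmaz, ``The size of a share must be large,'' \emph{J. Cryptology}, vol.~10, no.~4, 1997.

\bibitem{bf07} A.~Beimel and M.~Franklin, ``Weakly-private secret sharing schemes,'' in \emph{Proc. Theory of Cryptography Conf.}, 2007.

\bibitem{rw05} R.~Renner and S.~Wolf, ``Simple and tight bounds for information reconciliation and privacy amplification,'' in \emph{Proc. ASIACRYPT}, 2005.

\bibitem{yag14} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.

\bibitem{rsv02} A.~Romashchenko, A.~Shen, and N.~Vereshchagin, ``Combinatorial interpretation of Kolmogorov complexity,'' \emph{Theoret. Comput. Sci.}, vol.~271, 2002.

\bibitem{anstv07} N.~Alon, I.~Newman, A.~Shen, G.~Tardos, and N.~Vereshchagin, ``Partitioning multi-dimensional sets in a small number of `uniform' parts,'' \emph{European J. Combin.}, vol.~28, 2007.

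\bibitem{kaced11} T.~Kaced, ``Almost-perfect secret sharing,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2011.

\bibitem{jk20} A.~Jafari and S.~Khazaei, ``Partial secret sharing schemes,'' Cryptology ePrint Archive, Paper 2020/448.

\bibitem{krawczyk93} H.~Krawczyk, ``Secret sharing made short,'' in \emph{Proc. CRYPTO}, 1993.

\bibitem{dhlst04} D.~P. DiVincenzo, M.~Horodecki, D.~W. Leung, J.~A. Smolin, and B.~M. Terhal, ``Locking classical correlations in quantum states,'' \emph{Phys. Rev. Lett.}, vol.~92, 067902, 2004.

\bibitem{fhs13} O.~Fawzi, P.~Hayden, and P.~Sen, ``From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking,'' \emph{J. ACM}, vol.~60, no.~6, 2013.

\bibitem{arikan96} E.~Arikan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, 1996.

\bibitem{bl14} C.~Bunte and A.~Lapidoth, ``Encoding tasks and R\'enyi entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~9, 2014.

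\bibitem{yashfe25} G.~Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.

\bibitem{csirmaz20} L.~Csirmaz, ``Secret sharing and duality,'' arXiv:1909.13663, 2019.

\end{thebibliography}

\end{document}
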